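\documentclass[a4paper]{article}
\usepackage{amsmath, amssymb, algorithm, algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\qed}{\hspace*\fill $\blacksquare$}

\title{Asymptotic bounds for the 2048 game on one and two rows}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study 2048 on long narrow fields against a hostile computer of bounded bias: no choice of cell and value for the new tile may be more than $K$ times as likely as another. The original game has $K=9$. For fixed $K$ and large $n$, the largest tile on a $1\times n$ field is $O(\log n)$ with high probability, whatever the player does. On a $2\times n$ field the player reaches $2^{\lfloor cn\rfloor}$ with probability at least $1-2^{-cn}$. This tile is the best possible up to the constant $c=c(K)>0$.
\end{abstract}

\section{Introduction}

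Gabriele Cirulli's puzzle 2048 is played on a rectangular field, which we take to be empty at the start. In every \emph{turn} the computer puts a tile 2 or 4 into an empty cell, and the player answers with a swipe towards one of the four walls. All tiles slide that way, and equal tiles that meet merge in pairs. A swipe is legal if it changes the position, and the game ends when there is no legal swipe. The original computer chooses the cell uniformly and plays a 2 with probability $0.9$.

Several versions of the game are computationally hard \cite{abdelkader,langerman,mehta}. Counting the ones in the binary expansion of the sum of the tiles shows that no tile exceeds $2^{N+1}$ on a field with $N$ cells. Eppstein \cite{eppstein} developed this argument for an abstract game without geometry, and asked for which actual games it is nearly tight. Das and Paul \cite{das} considered fields of arbitrary size with one placement rule of their own design. Small fields have been searched by machine. Kaneko and Yamashita \cite{kaneko} found the optimal expected score on the $4\times3$ field. Slizkov \cite{slizkov} computed lower bounds on winning probabilities against the original computer, and also the largest tiles that can be guaranteed against an unrestricted one. For $n=2,\dots,6$ the guaranteed tiles are $4,4,4,4,4$ on the $1\times n$ field and $8,16,32,32,64$ on the $2\times n$ field.

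These numbers raise a question: how much is the second row worth as the field gets longer, and does the answer depend on the computer being impartial? Two rows leave no sheltered place for a chain of large tiles, since every cell lies on a long wall. We answer the question for a family of computers lying between the two models of \cite{slizkov}. Call a computer \emph{$K$-biased} if in every turn, knowing the whole history, it draws the pair (empty cell, value) from a distribution of its choice in which any two probabilities differ by a factor of at most $K$. The original computer is 9-biased. For large $K$ such a computer can nearly always get the value it wants, and on a roomy field also the row it wants, but it cannot aim at one particular cell among many.

\begin{theorem}\label{thm:one}
Let $T\ge4$ and $\theta=\frac13(K+1)^{-3}$. For every $K$-biased computer and every strategy, the probability of reaching the tile $T$ on the $1\times n$ field is at most $4(n+1)e^{-\theta(T/8-1)}$. For the original computer it is also at most $2000n\cdot0.91^{T/4}+2e^{-n/2}$.
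\end{theorem}

\begin{theorem}\label{thm:two}
For every $K\ge1$ there is $c>0$ such that, for all sufficiently large $n$, the player has a strategy on the $2\times n$ field that reaches the tile $2^{\lfloor cn\rfloor}$ with probability at least $1-2^{-cn}$ against every $K$-biased computer.
\end{theorem}

So for fixed $K$, an even chance of reaching $T$ takes $e^{\Omega(T)}$ cells in one row, but only $\Theta(\log T)$ cells in two. In the original game, a single row of $10^{15}$ cells yields 2048 with probability below 1\%. Theorem~\ref{thm:one} is easy, and Theorem~\ref{thm:two} is the main result. It shows that the counting bound has the right order in the exponent already at height two. We know of no earlier asymptotic lower bound for fields of fixed height with random tiles. Our constant $c$ is very small, and we do not settle the case of an unrestricted computer.

Two ingredients have earlier sources. Swiping cyclically in the four directions permutes the tiles of a compact position, as studied in a game without merges or new tiles by Akitaya et al.\ \cite{akitaya}. Swiping right and left until new tiles push two equal tiles into one column is the device behind Lemma 1 of \cite{slizkov}. Our restriction on the computer is modelled on smoothed analysis, where coupling an adaptive adversary to independent samples is a known tool \cite{haghtalab}.

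\section{Upper bound on one row}

Two tiles of a row are \emph{neighbours} if no tile lies between them. A horizontal swipe makes $\lfloor r/2\rfloor$ merges in each maximal run of $r$ equal neighbours. Hence:
\begin{quote}
(F) If two neighbours are equal just after a horizontal swipe, then at least one of them was produced by that swipe. In particular, they are not 2s.
\end{quote}

Suppose that from some swipe on, all swipes are horizontal. Then each new tile joins its row at the end opposite to the last swipe. Fix one end of one row, list the tiles that arrive there, and group the list into consecutive triples. Call the middle tile of a triple $4,2,4$ a \emph{barrier}. Cutting the list after each barrier splits it into \emph{segments}. The next lemma holds for any number of rows.

\begin{lemma}\label{lem:barrier}
Barriers never merge, and there are at most $n+1$ segments. Given the earlier segments, a segment has more than $x$ tiles with probability at most $2e^{-\theta x}$.
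\end{lemma}

Indeed, the neighbours of a barrier are always at least 4, so it keeps a cell forever. Given the past and the row of a new tile, each value has probability at least $1/(K+1)$, so each triple is $4,2,4$ with conditional probability at least $3\theta$. A segment with more than $x$ tiles contains $\lfloor x/3\rfloor$ successive triples of other kinds, which has probability at most $(1-3\theta)^{\lfloor x/3\rfloor}\le 2e^{-\theta x}$. \qed

\paragraph{Proof of Theorem~\ref{thm:one}.}
A tile $T$ is made of at least $T/4$ placed tiles with no barrier between them. They lie in one segment, or in the two first segments together with the opening tile. So one of at most $2(n+1)$ segments has more than $T/8-1$ tiles, and the first bound follows.

For the original computer, draw in advance the values that will arrive at each end. With the opening tile they form a two-sided independent sequence. A tile $T$ comes from an interval of this sequence that splits into $T/4$ groups, each being $4$ or $2,2$. For a given left endpoint this has probability $(0.1+0.9^2)^{T/4}$. The first $333n$ triples on one side contain $2.997n$ barriers on average, and by the Chernoff bound they contain fewer than $n$ with probability at most $e^{-n/2}$. If both sides have at least $n$, then fewer than $2000n$ terms of the sequence can ever be used. \qed

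\section{Lower bound on two rows}

The strategy runs the two rows past each other like a conveyor belt. If most tiles are small, many equal pairs pass each other, and the player can stop the belt where a single swipe frees a constant fraction of the field. Big tiles are kept in the minority by a slower method, in which the computer's own tiles pin two of them in one row while the tiles between them move to the other.

We fix a large even constant $k$ depending on $K$, then a small $c>0$ depending on $K$ and $k$, and then let $n$ be large. Constants in $O(\cdot)$ depend only on $K$. Put
$$L=\lfloor cn\rfloor,\quad h=\lceil n/k^2\rceil,\quad d=n/k^7,\quad G=n/k^9,\quad X=\lceil n/k^{11}\rceil,$$
and $M_0=2\lceil600(48K^2)^3d\rceil=O(d)$. A tile is \emph{small} if it is less than $2^k$, and \emph{big} otherwise. The player wins once $2^L$ appears, so every statement below is meant to hold unless this happens first. An event holds \emph{with overwhelming probability} if, given the past, it fails with probability at most $e^{-c'n}$, where $c'>0$ depends on $K$ and $k$ but not on $c$.

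Let $\ell_1$ and $\ell_2$ be the numbers of tiles in the top and bottom rows. A column is \emph{full}, \emph{single} or \emph{empty} if it has two, one or no tiles. The tile of a single column is also called single. After any swipe all single tiles lie in one row, so exactly $\min(\ell_1,\ell_2)$ columns are full. At such a moment we call $n-\min(\ell_1,\ell_2)$ the \emph{room} and $|\ell_1-\ell_2|$ the \emph{overhang}. A new tile in a single column is a \emph{collision}, and a turn is \emph{costly} if it has a collision or a horizontal swipe. Over any sequence of turns,
\begin{equation}\label{eq:room}
\text{change in room}\ \ge\ \#\{\text{vertical merges}\}-\#\{\text{costly turns}\}.
\end{equation}

A \emph{shake} is a sequence of $2L+1$ turns whose swipes alternate between left and right. The horizontal swipes prescribed below are legal as long as two columns are full and the room is at least four, because the shorter row then has a tile with an empty cell on the required side.

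\begin{lemma}\label{lem:core}
At the end of a shake each row has an interval of tiles, its \emph{core}, with no equal neighbours. At most $6L$ tiles lie outside the cores. No core tile merges as long as the swipes remain horizontal.
\end{lemma}

Figure~\ref{fig:belt} shows how the belt moves. Its speed is the overhang, so Algorithm~\ref{alg:attempt} first makes the overhang large and then runs the belt. Unplanned merges can destroy the overhang, and in that case the player starts again.

\begin{figure}[ht]
\centering
\small
\setlength{\arraycolsep}{2.5pt}
$\begin{array}{|ccccccc|}\hline a&b&c&d&e&f&\cdot\\ p&q&r&s&\cdot&\cdot&\cdot\\\hline\end{array}
\ \xrightarrow{\text{down, right}}\
\begin{array}{|ccccccc|}\hline \cdot&\cdot&\cdot&a&b&c&d\\ \cdot&p&q&r&s&e&f\\\hline\end{array}
\ \xrightarrow{\text{up, left}}\
\begin{array}{|ccccccc|}\hline p&q&a&b&c&d&\cdot\\ r&s&e&f&\cdot&\cdot&\cdot\\\hline\end{array}$
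\caption{Two rounds with overhang 2, ignoring merges and new tiles}
\label{fig:belt}
\end{figure}

\begin{algorithm}[ht]
\begin{algorithmic}
\State Shake
\If{the overhang is less than $d$} \Comment{the \emph{extension}}
  \State Mark the core tiles
  \State For $2X+M_0-1$ turns, swipe vertically if legal and horizontally otherwise
  \State Shake
\EndIf
\State Erase the marks, mark the core tiles, and let $D$ be the overhang
\For{$\lceil10n/D\rceil$ \emph{rounds}} \Comment{the \emph{lap}}
  \State Swipe down if the tiles are at the left wall, else up (omit if illegal)
  \State Shake, starting and ending with a swipe to the opposite wall
\EndFor
\end{algorithmic}
\caption{An \emph{attempt}. It is abandoned as soon as more than $d/100$ marked tiles have taken part in merges.}
\label{alg:attempt}
\end{algorithm}

\begin{lemma}\label{lem:attempts}
Let the room be at least $3h/4$. Suppose the player makes successive attempts, stopping at the latest when one is completed or fewer than two columns are full. With overwhelming probability every lap has $D\ge d$, the attempts take $O(kn)$ turns in total, and the room never falls more than $h/10$ below its initial value.
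\end{lemma}

The \emph{shift} of a top tile $y$ and a bottom tile $x$ is the number of top tiles left of $y$ minus the number of bottom tiles left of $x$. The two tiles share a column at the left wall if their shift is 0, and at the right wall if it is $\ell_1-\ell_2$. The integers between $0$ and $\ell_1-\ell_2$, inclusive, form the \emph{window}. At the end of a shake, a shift is \emph{rich} if at least $h$ pairs of equal core tiles have it.

\begin{lemma}\label{lem:lap}
A completed lap with $D\ge d$ has at most $11k^7$ rounds, and satisfies the following.
\begin{enumerate}
\item[(a)] Every tile present at its start that does not merge during the lap is single at the start of some round.
\item[(b)] If at most $n/4$ tiles are big at its start and the room stays below $h$, then at the end of some round the window contains at least $G$ rich shifts.
\end{enumerate}
\end{lemma}

If the player now keeps swiping left and right, the field fills up and the window closes. The computer would have to carry its endpoints past a linear number of rich shifts without stopping on any.

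\begin{lemma}\label{lem:squeeze}
Suppose that at the end of a shake the window contains at least $G$ rich shifts, and the player continues the alternation. With overwhelming probability, within $O(n)$ turns there are $h$ columns that each hold two equal tiles.
\end{lemma}

One vertical swipe then brings the room up to at least $h$. It remains to control the big tiles. For $k/2\le j<L$ put
$$q_j=\max(n2^{-j/10},\,k^{12}),\qquad g_j=n2^{-3j/4}.$$
We speak of a \emph{failure} when the conclusion of Lemma~\ref{lem:attempts} or~\ref{lem:squeeze} does not hold.

\begin{lemma}\label{lem:service}
Suppose that after a horizontal swipe the room is at least $h-2$ and at least $q_j$ tiles equal $2^j$, where $k/2\le j<L$. There is a procedure, the \emph{service} of $2^j$, that applies Lemma~\ref{lem:attempts} once and, barring failure, takes $O(kn)$ turns and leaves room at least $3h/4$. The probability that it ends without failure and with fewer than $g_j$ merges of two tiles $2^j$ is at most $e^{-g_j}$.
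\end{lemma}

Lemmas~\ref{lem:core}--\ref{lem:service} are proved in the Appendix. For each $j$ take the power of two in $(2j^2,4j^2]$, and assign to $j$ a residue class modulo this power. The densities of these classes sum to less than 1, so choosing them greedily in order of $j$ makes them disjoint. The whole strategy is Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\begin{algorithmic}
\For{each \emph{epoch} $e=1,2,\dots$}
  \State Swipe horizontally, after one vertical swipe if necessary
  \If{$e$ is in the class of $j$ and at least $q_j$ tiles equal $2^j$}
    \State Perform the service of $2^j$
  \EndIf
  \If{the room is less than $h$}
    \State Make attempts until the room is at least $h$,
    \State \quad or a round ends with at least $G$ rich shifts in the window
    \If{the room is still less than $h$}
      \State Apply Lemma~\ref{lem:squeeze} and swipe vertically
    \EndIf
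  \EndIf
\EndFor
\end{algorithmic}
\caption{The strategy}
\label{alg:main}
\end{algorithm}

\paragraph{Proof of Theorem~\ref{thm:two}.}
Suppose an epoch starts with room at least $h$. Its opening horizontal swipe is impossible only if one row is full and the other empty, and then it is possible one turn later. By Lemmas~\ref{lem:attempts}--\ref{lem:service}, if there is no failure and at most $n/4$ tiles are big, the epoch lasts at most $k^2n/4$ turns and ends with room at least $h$.

Fix $j$, and call each comparison of the number of tiles $2^j$ with $q_j$ a \emph{check}. Let $Y$ be the number of merges of two tiles $2^j$ in the service that follows it. Set $Y=\infty$ if there is no service, or if a failure or a win has intervened. Given the past, $\Pr(Y<g_j)\le e^{-g_j}$. If $g_j\ge2$, then $\mathbb{E}e^{-Y}\le2e^{-g_j}$. If $g_j<2$, then $\mathbb{E}e^{-Y}\le1-(1-e^{-1})(1-e^{-g_j})$, because $Y\ge g_j$ implies $Y\ge1$. In both cases
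$$\mathbb{E}e^{-Y}\le e^{-g_j/4}.$$
Let $N_j=\lceil2^{3j/4}\rceil$, so that $N_jg_j\ge n$. By Markov's inequality, the sum of $Y$ over $N_j$ given consecutive checks is less than $N_jg_j/8$ with probability at most $e^{-n/8}$. We count this event as a failure too.

We claim that at most $n/4$ tiles are big at every moment before the first failure. Let $S_j$ be the sum of the tiles not exceeding $2^j$. It grows only through new tiles, and drops by $2^{j+1}$ whenever two tiles $2^j$ merge. Up to the first violation of the claim, the new tiles between consecutive checks, or before the first check, add at most
$$(4j^2+1)k^2n\le n2^{j/20}$$
to $S_j$. On the other hand, services at $N_j$ consecutive checks remove at least $2^{j+1}N_jg_j/8=N_jn2^{j/4}/4$, which exceeds what is added in the same $N_j$ periods.

Go back to the last check without a service, or to the start of the game. At that moment $S_j\le S_{j-1}+2^jq_j$. Splitting the later periods into groups of $N_j$, we see that $S_j$ has since grown by at most $(N_j+1)n2^{j/20}\le2^jq_j$. As $S_{k/2-1}\le n2^{k/2}$ always, induction on $j$ gives
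$$S_j\le n2^{k/2}+\sum_{i=k/2}^{j}2^{i+1}q_i.$$
The number of big tiles is therefore at most
$$\sum_{j=k}^{L-1}2^{-j}S_j\le n2^{1-k/2}+4\sum_{i=k/2}^{L-1}q_i\le O(n2^{-k/20})+4Lk^{12}\le n/4,$$
which proves the claim.

Thus without a failure the game goes on until $2^L$ appears. This takes at most $n2^L$ turns, since each turn adds at least 2 to the sum of the tiles. Each epoch starts at most four events that can fail, so the probability of any failure is at most $4n2^Le^{-c'n}$. Since $c'$ does not depend on $c$, this is below $2^{-cn}$ for small $c$ and large $n$. \qed

\section{Future work}

The main question left open is whether the tile that can be guaranteed on the $2\times n$ field against an unrestricted computer is unbounded. Lemma~\ref{lem:lap} holds against any computer, but Lemmas~\ref{lem:attempts}, \ref{lem:squeeze} and~\ref{lem:service} use the bound on the bias. The first obstacle is a computer that fills each single column at once, so that the belt never gathers speed.

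Our argument also does not cover three or more rows, where the middle rows separate the two halves of the belt. Finally, we do not know whether the counting bound is asymptotically exact on two rows, that is, whether $2^{(2-o(1))n}$ can be reached with high probability in the original game.

\appendix

\section{Proof of Lemma~\ref{lem:core}}

Call a tile \emph{old} if it is made only of tiles placed before the first swipe of the shake. Later tiles arrive at the ends, so the old tiles form an interval in each row. By (F), a merge of two old tiles at swipe $t\ge2$ uses an old tile produced at swipe $t-1$, so by induction its result is at least $2^{t+1}$. Hence the last swipe produces no old tile, and by (F) no two old neighbours are then equal.

Under further horizontal swipes such an interval can be consumed only from its ends. Each tile consumed from one end, other than the first, merges with a descendant of the previous one and so is larger than it. Thus fewer than $L$ tiles are consumed from each end. Define the core by deleting $L$ tiles from each end of the interval; it may be empty. At most $4L$ old tiles and $2L$ others lie outside the cores. \qed

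\section{Two auxiliary lemmas}

The first lemma says that a large collapse of small tiles needs many vertical events. When these are merges, they return room to the player.

\begin{lemma}\label{lem:links}
Mark the core tiles at the end of a shake. Suppose that afterwards there are $v$ vertical merges, $z$ collisions followed by a vertical swipe, and $r$ maximal runs of vertical swipes. Then $O(k(v+z+r+1))$ small marked tiles have taken part in merges.
\end{lemma}

\noindent\emph{Proof.} Join neighbouring marked tiles by \emph{links}. A horizontal merge drops the link between the merging tiles, if there is one, and passes their outer links to the result. In each run of vertical swipes, cut every link that has an end in a column where a merge or a collision occurs. Also cut the link, if any, between a full and a single column at the start of the run. At most $4(v+z)+r$ links are cut. The other full columns do not change during the run, and the other single tiles move together. So an uncut link always joins horizontally adjacent cells.

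At most $2v$ marked tiles have a vertical first merge. Suppose the first merge of a small marked tile $p$ is with its left neighbour, and $p$ has an uncut left link at that moment. This neighbour descends from the marked tile $p'$ that originally preceded $p$. Since $p'$ and $p$ had different values, $p'$ merged earlier and is smaller than $p$. Its first merge was not vertical, as the link is uncut, and was not with $p$. So it was also with a left neighbour.

Repeating this step fewer than $k$ times, we reach a marked tile whose left link was cut or never existed. The same holds to the right. The total is thus at most $2v+2k(4(v+z)+r)+4k$. \qed

\medskip
The second lemma says that a biased computer cannot avoid prescribed local patterns.

\begin{lemma}\label{lem:blocks}
Let $M\ge10$ be even, $s\in\{2,3\}$ and $0<\gamma\le1$. Fix $M$ disjoint sets of columns, called blocks. Consider $M$ consecutive turns, and the following assumptions on each turn given the past.
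\begin{enumerate}
\item[(i)] Each block receives the new tile with probability at most $1/M$.
\item[(ii)] In odd-numbered turns, some outcomes in each block are declared favourable. They have total probability at least $\gamma/M$ whenever the block has so far received fewer than $s$ tiles, all favourable.
\end{enumerate}
Call a block \emph{good} if it receives exactly $s$ tiles, all favourable. The probability that all $M$ turns are played under these assumptions and at most $\gamma^3M/600$ blocks are good is at most $\exp(-10^{-6}\gamma^6M)$.
\end{lemma}

\noindent\emph{Proof.} Generate the tiles from independent uniform variables $U_1,\dots,U_M\in[0,1)$. Assign the outcomes in block $i$ to an initial part of $J_i=[\frac{i-1}M,\frac iM)$, favourable ones first, and let the outcomes outside all blocks fill what remains. Block $i$ is certainly good if exactly $s$ of the $U_t$ lie in $J_i$, all with $t$ odd and all in the initial part of length $\gamma/M$. This event has probability
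$$\binom{M/2}{s}\Big(\frac\gamma M\Big)^s\Big(1-\frac1M\Big)^{M-s}\ge\frac{\gamma^3}{300}.$$
The number $F$ of such blocks changes by at most 2 when one $U_t$ changes. The bounded differences inequality \cite{mcdiarmid} gives $\Pr(F\le\mathbb{E}F-a)\le e^{-a^2/(2M)}$, and we take $a=\gamma^3M/600$. \qed

\section{Proof of Lemma~\ref{lem:attempts}}

Consider first one attempt that starts with room at least $0.6h$ and has an extension. The extension lasts $O(d)$ turns, so the room stays above $h/2$. Until the attempt is abandoned, the number of merges in the extension is at most $d/100+6L$ plus the number of new tiles, which is $O(d)$. Each new tile and each merge adds at most one single column, so there are always $O(d)$ single columns. A collision thus has conditional probability $O(d/h)=O(k^{-5})$. The number of collisions in the first $2X+M_0$ turns is dominated by a binomial variable of mean $O(X/k)$, so with overwhelming probability it is less than $X$.

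A vertical swipe is impossible only if the new tile has left no single column. That tile is then a collision. Moreover, every column first occupied since the last horizontal swipe has been filled by a collision. So a forced horizontal swipe in turn $t$ of the extension implies at least $t/2$ collisions so far. If there are fewer than $X$ collisions, no such swipe occurs after turn $2X$.

Let $E\ge h/2$ be the number of empty cells after turn $2X$. It stays between $E/2$ and $2E$ in the next $M_0$ turns. There are at least $E/3$ empty columns, forming at most $2X+1$ intervals. Put $w=\lfloor E/(12KM_0)\rfloor\ge1$. Since $E/(9w)-(2X+1)\ge M_0$, we can choose $M_0$ disjoint blocks of $3w$ consecutive empty columns. A block receives the new tile with probability at most $6wK/(E/2)\le1/M_0$.

Declare the first, second and third tiles of a block favourable if they fall in its first, second and third $w$ columns and have values $4,2,4$, respectively. The next favourable tile has probability at least $w/(2KE)\ge1/(48K^2M_0)$. By Lemma~\ref{lem:blocks} with $\gamma=1/(48K^2)$, with overwhelming probability more than $2d$ blocks are good, unless the extension is interrupted.

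The last of these $M_0$ turns is even-numbered and starts the shake. At its swipe, the three tiles of a good block are neighbours in one row, so the middle 2 survives the shake. Let $f$ be the number of full columns before the extension. If the attempt is not abandoned, then after the extension there are at least $(2f-6L-d/100)+2d$ tiles. By \eqref{eq:room} there are at most $f+X+2L+1$ full columns. The overhang is the number of tiles minus twice the number of full columns, so $D\ge d$.

For small $c$ it follows that each attempt has $O(d)$ turns, of which at most $2X$ are costly. It remains to count the attempts. Suppose the first $a$ are abandoned, and contain in total $v$ vertical merges and $b$ merges of big tiles. By Lemma~\ref{lem:links},
$$ad/100\le O(k(v+aX))+2b.$$
The room is at most $n$, so $v\le n+2aX$ by \eqref{eq:room}. To bound $b$, give a tile $t$ the weight $\min(t/2^k,1)$. The total weight is at most $2n$, grows by at most $4/2^k$ with each new tile, is preserved by merges of small tiles, and drops by 1 with each merge of big tiles. Hence $b\le2n+O(ad/2^k)$. Together,
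$$ad\le O(kn)+O(k^{-3}+2^{-k})\,ad,$$
so $a=O(kn/d)=O(k^8)$.

The attempts therefore take $O(kn)$ turns, of which $O(k^8X)=O(n/k^3)\le h/10$ are costly. In particular, by induction each attempt does start with room at least $0.6h$. A union bound over the $O(k^8)$ extensions completes the proof. \qed

\section{Proof of Lemma~\ref{lem:lap}}

The number of rounds is $R=\lceil10n/D\rceil\le11n/D\le11k^7$. Let $\mu_i$ be the number of merges plus the number of new tiles in round $i$. The lap has at most $R(2L+2)$ new tiles, and at most $d/100+6L$ of its initial tiles merge. So $\sum\mu_i\le d/50$ for small $c$. Consequently the overhang stays between $0.9D$ and $1.1D$, and the longer row remains longer throughout each shake. From the second round on, a round at the left wall therefore starts with the top row longer, and a round at the right wall starts with the bottom row longer.

(a) Let $y$ be a top tile that does not merge, and count the top tiles to its right while it remains on top. An upward swipe at the right wall adds none, so the count grows only through new tiles. Consider a round at the left wall, other than the first round of the lap, at whose start $y$ is not single. All single tiles then lie to the right of $y$, and the downward swipe removes all but at most one of them from the top row. So the count drops by at least $0.8D$. There are at least $(R-2)/2\ge4n/D$ rounds at the left wall after the first round, so $y$ is single at the start of some round at the left wall. The bottom row is symmetric.

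(b) Let $I$ be the set of small tiles that start in the top row, do not merge during the lap, and never get a collision in their column just before a vertical swipe. Then $|I|\ge n-h-n/4-d-R\ge n/2$. By the proof of (a), every tile of $I$ is at some time moved down. Call $(y,x)$ a \emph{distant pair} if $y$ and $x$ are equal tiles of $I$, with $y$ initially left of $x$ and at least $h$ tiles of $I$ between them. There are fewer than $k$ small values, so by convexity the number of distant pairs is at least
\begin{equation}\label{eq:pairs}
\frac{n^2}{8k}-n-hn.
\end{equation}

Take a distant pair. Downward swipes take tiles from the right end of the top row, and fewer than $h$ at a time, since the overhang is at most the room. So $x$ is moved down while $y$ stays on top, to the left of $x$. Consider the next vertical swipe that moves either of them. It takes $y$ down at the left wall or $x$ up at the right wall, and in both cases $y$ is by then to the right of $x$. Vertical swipes do not change columns. Hence there is a round $i$, with $y$ on top and $x$ below during its shake, such that $y$ is left of $x$ at the start of the round and not at its end.

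Let $A$ be their shift at the end of this round, and let $W=\ell_1-\ell_2$ at that moment. Suppose the round starts at the left wall. Then $A$ differs by at most $\mu_i$ from the initial difference of their columns, which is negative. The final difference of their columns is $A-W\ge0$. So $W\le A<\mu_i$. If the round starts at the right wall, the same argument gives $0\le A<W+\mu_i$. In both cases $A$ is within $\mu_i$ of the window.

Suppose every round ends with fewer than $G$ rich shifts in the window. The window has at most $2D$ shifts, every shift belongs to at most $n$ pairs, and at most $6Ln$ pairs involve a tile outside the cores. So the number of distant pairs is at most
$$\sum_{i=1}^R(2Dh+Gn+2\mu_in+6Ln)=O(n^2/k^2).$$
For large $k$ this contradicts \eqref{eq:pairs}. \qed

\section{Proof of Lemma~\ref{lem:squeeze}}

Keep the cores and the rich shifts of the initial moment, and let $W$ be the initial value of $\ell_1-\ell_2$. By symmetry assume $W>0$. Time is counted in turns, and positions are examined after swipes. Let $u$ be the change, since the start, in the number of bottom tiles left of the core minus the number of top tiles left of the core. Define $u'$ in the same way at the right end. Then
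$$\ell_1-\ell_2=W-u-u'.$$
The cores do not change, by Lemma~\ref{lem:core}. So the player succeeds if, for a rich $s$, we have $u=s$ after a left swipe or $u'=W-s$ after a right swipe. The difficulty is that merges make $u$ and $u'$ jump.

\paragraph{Large jumps are rare.}
Split the new tiles at each of the four ends into segments, and attach to the first segment the tiles initially outside the core at that end. Every merge takes place within a segment. Call a segment \emph{heavy} if it is the first at its end or has received more than $m=k^{10}$ tiles, and \emph{light} otherwise. By Lemma~\ref{lem:barrier}, the number $\ell$ of new tiles in a segment satisfies, given the earlier segments at that end,
$$\mathbb{E}\,e^{\theta\ell/2}=O(1),\qquad \mathbb{E}\exp\big(\tfrac12\theta\ell\,\mathbf 1_{\ell>m}\big)\le1+O(e^{-\theta m/2}).$$
Multiply over the at most $n+1$ segments at an end and apply Markov's inequality. With overwhelming probability each end receives $O(n)$ tiles, of which at most $n/m$ go to segments that ever become heavy. This gives the bound on the duration. It also bounds the number of merges in heavy segments by $6L+4n/m\le Z$, where $Z=5n/m$.

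Put $\lambda=\lceil\log_24m\rceil$ and $\rho=\lambda^2+\lambda$. By (F), each merge uses either the newest tile or a tile produced by the previous swipe. A merge in a light segment produces at most $4m$, so tracing back shows that its result contains a tile placed within the last $\lambda$ turns. Simultaneous merges use disjoint tiles. Hence each swipe makes at most $\lambda$ merges in light segments.

\paragraph{Chances.}
Let $\sigma$ be the first time with $\ell_1-\ell_2\le G/2$. Before $\sigma$ the room exceeds $G/2$, so the alternation is legal. Call a time \emph{calm} if no heavy segment contains equal neighbours. Call a calm time before $\sigma$ a \emph{chance} if $\rho<s-u\le2\rho$ or $\rho<W-s-u'\le2\rho$ for some rich $s$. We show that from a chance the player succeeds within $7\rho$ turns with probability at least $p=(4K)^{-7\rho}$.

Call a new tile \emph{inert} if it is a 4 whose neighbour is a 2, or a 2 whose neighbour is larger. Suppose the next $7\rho$ tiles are inert and fall in the bottom row. That row keeps at least half of the empty cells during this time, so the event has probability at least $p$.

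None of these tiles merges. Indeed, each inert 2 has only larger neighbours, by (F) so does a 2 that receives an inert 4, and each inert 4 has only such 2s as neighbours. Thus the heavy segments have no merges, and in the light ones all merges stop within $\lambda$ turns. During these $\lambda$ turns $u$ changes by at most $\rho$. If $\rho<s-u\le2\rho$ at the chance, we now have $0<s-u\le3\rho$. From then on $u$ grows by exactly one in each turn with a left swipe, and is unchanged in the others. So $u=s$ after a left swipe within $6\rho$ more turns. The case of $u'$ is the same.

\paragraph{There are many chances.}
Suppose the player does not succeed. The game is finite, so time $\sigma$ is reached. At most $G/2$ integers then lie strictly between $u$ and $W-u'$. Hence at least $G/4$ rich shifts $s$ of the window satisfy $s\le u$, or at least $G/4$ satisfy $W-s\le u'$. By symmetry assume the former.

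For each such $s>2\rho$, let $t(s)\le\sigma$ be the first time with $u\ge s-2\rho$. A turn with $z$ merges in heavy segments changes $u$ by at most $1+\lambda+z$, so it equals $t(s)$ for at most that many $s$. Call a time $t\le\sigma$ \emph{bad} if $t=\sigma$, if $t$ is not calm, or if its swipe has a merge in a heavy segment. A time before $\sigma$ that is not calm is followed by such a merge, so there are at most $2Z+1$ bad times. They account for at most
$$(2Z+1)(1+\lambda)+Z=O\Big(\frac{\log k}{k}\Big)G$$
values of $s$. For every other $s$ we have $\rho<s-u\le2\rho$ at time $t(s)$, so $t(s)$ is a chance. There are therefore at least $G/(10\lambda)$ chances.

Start a trial of $7\rho$ turns at the first chance, the next trial at the first chance once it is over, and so on. Then at least $G/(70\lambda\rho)$ trials are started, and all of them fail. This has probability at most $\exp(-pG/(70\lambda\rho))$, which is exponentially small in $n$ at a rate depending only on $K$ and $k$. \qed

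\section{Proof of Lemma~\ref{lem:service}}

Call the tiles $2^j$ present at the start \emph{chosen}. The player makes attempts until one of the following holds, possibly at the very start:
\begin{enumerate}
\item[(1)] at least $q_j/2$ chosen tiles have merged;
\item[(2)] after a horizontal swipe, at least $q_j/k^8$ unmerged chosen tiles are single.
\end{enumerate}
A tile in a full column stays in a full column under vertical swipes unless it merges. So until the player stops, more than $q_j/2-q_j/k^8\ge4$ chosen tiles lie in full columns. By Lemma~\ref{lem:lap}(a) he stops no later than the completion of a lap, since $(q_j/2)/(11k^7)\ge q_j/k^8$. Thus Lemma~\ref{lem:attempts} applies. In case (1) there have been at least $q_j/4\ge g_j$ merges, and the service ends.

In case (2), let $m\ge q_j/k^8$ unmerged chosen tiles be single, say in the top row. The single columns form an interval. Pair these $m$ tiles off from left to right, and let each pair span a block of columns. The blocks are disjoint, so at least $m/5$ of them have at most $5n/m$ columns. Keep $M$ such blocks, where $M$ is an even number between $q_j/(2k^{11})$ and $q_j/k^{11}$. Note that $10\le M\le m/k^3$.

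The player now swipes down, up, down, \dots, down for $M-1$ turns. These swipes are legal, since fewer than $m$ single columns can be filled. In turn $M$ he swipes horizontally, or makes any legal swipe if he cannot. This ends the service, and the room never falls below $h-2-h/10-M\ge3h/4$.

In odd-numbered turns the single tiles are on top when the new tile appears. Declare the new tile favourable if it falls under one of the two paired tiles of a block. Its value is less than $2^j$, so that column is not changed by later vertical swipes. In a block that receives exactly two tiles, both favourable, the pair is thus held in the top row, while the last downward swipe moves every tile between them to the bottom row. The two tiles become neighbours. So the final swipe merges at least as many pairs of tiles $2^j$ as there are good blocks.

A block receives the new tile with probability at most $K(5n/m)/(3h/4)=O(k^2/m)\le1/M$. A given empty cell receives it with probability at least $1/(2Kn)$. So Lemma~\ref{lem:blocks} applies with $s=2$ and $\gamma=M/(2Kn)$. Since $q_j\ge n2^{-j/10}$, we have $M\ge n2^{-j/10}/k^{12}$ and $\gamma\ge2^{-j/10}/k^{13}$. For $j\ge k/2$ and large $k$, therefore,
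$$\frac{\gamma^3M}{600}\ge10^{-6}\gamma^6M\ge\frac{n2^{-7j/10}}{k^{91}}\ge g_j.$$
Hence fewer than $g_j$ blocks are good with probability at most $e^{-g_j}$. \qed

\end{document}
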